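\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\cL}{\mathcal L}
\newcommand{\sE}{\mathsf E}

\title{The Exact Worst-Case Price of Uncoded Transmission Over Inhomogeneous Gaussian MAC Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uncoded transmission is optimal for estimating a Gaussian source over a Gaussian multiple access channel (MAC) when the sensors are identical, but not in general. We determine exactly how much it can lose. The setting has one channel use per source sample, average power constraints and no feedback. The number $L$ of sensors, the channel gains and the measurement noise variances $\sigma_{N_j}^2$ are arbitrary. We first prove a convex necessary condition that applies to all block codes. It implies that if any code attains distortion $D$ with powers $P_j$, then uncoded transmission attains $D$ with powers at most $P_j(\sigma_S^2+\sigma_{N_j}^2)/(D+\sigma_{N_j}^2)$, where $\sigma_S^2>D$ is the source variance. It also implies that, under the same power constraints, the optimal and the best uncoded signal-to-distortion ratios satisfy $K^*\le(1+K_U)^2/4$. Both bounds are best possible. Finally, a hybrid scheme shows that the necessary condition becomes sufficient when the powers are multiplied by $O(L^8)$. This determines the minimum total power of every such network, at every feasible distortion, to within $O(1+\log L)$ dB.
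\end{abstract}

\section{Introduction}

Battery-powered sensors spend much of their energy reporting to a fusion center, so one would like to know the least power that a given estimation accuracy requires. In the basic model, $L$ sensors observe one Gaussian source in independent Gaussian noise and share a Gaussian MAC. Because sensors sit at different distances from the source and from the fusion center, their measurement qualities and channel gains differ.

For homogeneous networks, uncoded transmission is optimal as $L\to\infty$ \cite{GV} and in fact for every $L$ \cite{Gastpar}. Behroozi, Alajaji and Linder \cite{BAL} and Tian, Chen, Diggavi and Shamai \cite{TCDS} proved optimality in asymmetric networks under conditions that match channel quality to measurement quality. Further bounds appear in \cite{AM}, and the best linear power allocation is given in \cite{XCLG}.

Wei, Kannan, Iyengar and Rao \cite{WKIR} considered arbitrary inhomogeneous networks. Their main theorem gives a necessary and sufficient condition, with one inequality per subset of sensors, for a joint source-channel coding (JSCC) scheme modeled on \cite{LT} to attain a prescribed distortion. They compared this scheme with separate source and channel coding (SSCC) and with uncoded transmission. They ordered the three in homogeneous networks, and found numerically that the order changes in inhomogeneous ones. This leaves open how far any of the three is from the best code.

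Our objective is to replace the condition for one scheme by a condition for all codes, and to use it to measure that distance. The contributions are the following.
\begin{itemize}
\item We prove a necessary condition for all codes, again with one inequality per subset (Theorem~\ref{th:conv}). It strictly improves the bound given by the argument of \cite{Gastpar} unless the network is matched.
\item Coding can reduce the total power by at most the factor $\max_j(\sigma_S^2+\sigma_{N_j}^2)/(D+\sigma_{N_j}^2)$ (Theorem~\ref{th:power}). It can raise the signal-to-distortion ratio from $K_U$ to at most $(1+K_U)^2/4$ (Theorem~\ref{th:square}). Neither bound depends on $L$ or on the gains, and neither can be improved (Theorem~\ref{th:sharp}).
\item The necessary condition is sufficient up to a factor $O(L^8)$ in power, uniformly in all other parameters (Theorem~\ref{th:ach}). Some polynomial factor is unavoidable for this condition (Proposition~\ref{pr:gap}). In contrast, all three schemes of \cite{WKIR} can be off by an unbounded factor on the same two-sensor networks.
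\end{itemize}
The worst-case ratios are exact. The minimum power of an individual network is determined only up to the stated factors, and we have not optimized the exponent $8$.

Section~\ref{model} sets up the model. Section~\ref{converse} proves the necessary condition, and Section~\ref{uncoded} applies it to uncoded transmission. Section~\ref{hybrid} treats sufficiency and total power minimization. Section~\ref{numerical} gives numerical values and an example.

\section{System Model}\label{model}

The source $X_0[i]\sim\mathcal N(0,\sigma_S^2)$, $i=1,\dots,n$, is i.i.d. Sensor $j\in\cL=\{1,\dots,L\}$ observes $X_j[i]=X_0[i]+N_j[i]$ and maps its whole block to a signal with $\frac1n\sum_iE\,Y_j[i]^2\le P_j$. The fusion center estimates the source from
\[
Z[i]=\sum_j\sqrt{g_j}\,Y_j[i]+W[i],\qquad i=1,\dots,n .
\]
The noises are white and Gaussian, with positive variances $\sigma_{N_j}^2$ and $\sigma_W^2$, and are independent of each other and of the source. The gains $g_j>0$ are fixed and known.

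We call $({\bf P},D)$ \emph{achievable} if for every $\varepsilon>0$ some code has powers at most $P_j+\varepsilon$ and mean squared error (MSE) at most $D+\varepsilon$ per sample. The achievable set is closed, and it is convex by time sharing. Hence shared or private randomness does not enlarge it. We assume $0<D<\sigma_S^2$, and call $D$ \emph{feasible} if $1/D<1/\sigma_S^2+\sum_j1/\sigma_{N_j}^2$. For feasible $D$, let $P^*(D)$ be the minimum of $\sum_jP_j$ over achievable pairs, and let $P_U(D)$ be the minimum for uncoded transmission.

For a vector $v$ and $S\subseteq\cL$, write $v(S)=\sum_{j\in S}v_j$. Define
\begin{gather*}
s_j=\frac{\sigma_S^2}{\sigma_{N_j}^2},\qquad a_j=\frac{\sqrt{g_jP_j}}{\sigma_W},\qquad K=\frac{\sigma_S^2}{D},\qquad K_A=1+s(A),\\
b_j(\kappa)=\frac{a_j}{\sqrt{1/s_j+1/\kappa}},\qquad
\Gamma(v)=\frac{v(\cL)^2}{1+\sum_jv_j^2/s_j}.
\end{gather*}
Each $b_j$ is nondecreasing and concave in $\kappa>0$.

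In proofs we scale so that $\sigma_S=\sigma_W=1$, and we absorb $\sqrt{g_j}$ into $Y_j$. Then $1/K_A$ is the variance of $X_0$ given $X_A=(X_j)_{j\in A}$. \emph{Uncoded transmission} means $Y_j=c_jX_j$ with $0\le c_j\le b_j(1)$, and its MSE is $1/(1+\Gamma(c))$. Logarithms are natural.

\section{A Necessary Condition for All Codes and Its Relationship with the Cooperative Bound}\label{converse}

\subsection{Outer Bound on the Power Region}

\begin{definition}
The pair $({\bf P},D)$ is \emph{admissible} if some $v\in\mathbb R^L$ satisfies
\begin{gather}
v(\cL)\ge\sqrt{(K-1)\Big(1+\sum_jv_j^2/s_j\Big)},\label{C1}\\
v(S)\le\sum_{j\in S}b_j(K_{S^c})\qquad\text{for all }S\subseteq\cL.\label{C2}
\end{gather}
\end{definition}

Condition (\ref{C1}) says that uncoded transmission with coefficients $v$ would attain $D$. In (\ref{C2}), $b_j(K_{S^c})$ is the coefficient that sensor $j$ could afford if it first subtracted the estimate of $X_0$ formed from the sensors outside $S$.

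We prove necessity through two lemmas. In both, random variables denote blocks of length $n$, with inner product $\langle U,V\rangle=\frac1nE\sum_iU[i]V[i]$ and norm $\|\cdot\|$. Let $\sE_A=E[\,\cdot\,|X_A]$, which is an orthogonal projection, and let $Y=\sum_jY_j$.

\begin{lemma}\label{le:one}
For every code with MSE $1/K<1$ there is a $v$ satisfying (\ref{C1}) such that $T=\sum_jv_jX_j$ obeys
\begin{equation}\label{cuts}
\|T-\sE_AT\|\le\|Y-\sE_AY\|\qquad\text{for all }A\subseteq\cL .
\end{equation}
\end{lemma}

\begin{proof}
Project the decoder output on $X_1,\dots,X_L$ with scalar coefficients:
\[
\hat X_0=\sum_j\beta_jX_j+\zeta,\qquad\langle\zeta,X_j\rangle=0\quad(j\in\cL).
\]
Since $X_0-\sE_\cL X_0$ is independent of $(X_\cL,W)$, we also have $\langle\zeta,X_0\rangle=0$. An MSE below $1$ forces $\beta(\cL)=\langle\hat X_0,X_0\rangle>0$. Moreover $\zeta\ne0$, for otherwise $Z$ would carry infinite information about $X_\cL$.

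Put $v=\beta/\|\zeta\|$ and $R=\hat X_0/\|\zeta\|=T+\zeta/\|\zeta\|$. The best scalar multiple of $R$ estimates $X_0$ with MSE $1/(1+\Gamma(v))$. As $\hat X_0$ is such a multiple, (\ref{C1}) follows.

The block $T'=T-\sE_AT$ is i.i.d.\ Gaussian with variance $\tau=\|T'\|^2$. It is independent of $X_A$ and orthogonal to $\zeta$. So $\frac{\tau}{1+\tau}(R-\sE_AT)$, a function of $(Z,X_A)$, estimates $T'$ with MSE $\tau/(1+\tau)$. The Gaussian rate-distortion and maximum entropy bounds give
\[
\tfrac n2\log(1+\tau)\le I(T';Z|X_A)\le h(Z|X_A)-h(W)\le\tfrac n2\log\big(1+\|Y-\sE_AY\|^2\big).\qedhere
\]
\end{proof}

Bounding each right side of (\ref{cuts}) separately would ignore that the same signals appear in all of them. The next lemma uses the inequalities jointly, along a chain of subsets chosen by the code. The chain resembles the greedy decomposition of a polymatroid \cite{Fujishige}.

As in \cite{Gastpar}, we need the Gaussian maximal correlation inequality for blocks \cite{Witsenhausen}. If $G_1,G_2$ are independent Gaussian vectors with covariances $\alpha_1I,\alpha_2I$, then every square-integrable $f$ satisfies
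\begin{equation}\label{maxcorr}
\operatorname{Var}E[f(G_1+G_2)|G_1]\le\frac{\alpha_1}{\alpha_1+\alpha_2}\operatorname{Var}f(G_1+G_2).
\end{equation}

\begin{lemma}\label{le:chain}
If each $Y_j$ is a function of $X_j$ with $\|Y_j\|\le a_j$, then (\ref{cuts}) implies (\ref{C2}).
\end{lemma}

\begin{proof}
Fix $S\neq\emptyset$, and put $A_0=S^c$ and $d_0=1/K_{A_0}$. While $A_{k-1}\ne\cL$, let $A_k$ attain
\begin{equation}\label{greedy}
\theta_k=\max_{A\supsetneq A_{k-1}}\frac{\|(\sE_A-\sE_{A_{k-1}})Y\|}{\|(\sE_A-\sE_{A_{k-1}})X_0\|}.
\end{equation}
The squared denominator is $1/K_{A_{k-1}}-1/K_A>0$. The projections $\Delta_k=\sE_{A_k}-\sE_{A_{k-1}}$ are mutually orthogonal. Write $\omega_k=\|\Delta_kX_0\|$ and $\pi_k=\|\Delta_kT\|$, so that $\|\Delta_kY\|=\theta_k\omega_k$. Trying $A=A_{k+1}$ in (\ref{greedy}) shows that $\theta_{k+1}\le\theta_k$. Let $m$ be the number of positive $\theta_k$, and define
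\[
\Psi=\sum_{k\le m}\Delta_kY/\theta_k .
\]

We first bound $\langle\Psi,Y\rangle$ from below. By (\ref{cuts}) with $A=A_{k-1}$, we have $\sum_{i\ge k}\pi_i^2\le\sum_{i\ge k}\theta_i^2\omega_i^2$ for every $k$. Thus $\pi_k=0$ for $k>m$. Summation by parts with the nondecreasing weights $1/\theta_k$ gives $\sum_{k\le m}\pi_k^2/\theta_k\le\sum_{k\le m}\theta_k\omega_k^2$. Hence
\begin{equation}\label{lower}
d_0\,v(S)=\langle T-\sE_{A_0}T,X_0\rangle\le\sum_{k\le m}\pi_k\omega_k
\le\frac12\sum_{k\le m}\Big(\frac{\pi_k^2}{\theta_k}+\theta_k\omega_k^2\Big)\le\sum_{k\le m}\theta_k\omega_k^2=\langle\Psi,Y\rangle .
\end{equation}

We next bound each $\langle\Psi,Y_j\rangle$ from above. It vanishes for $j\in A_0$. Let $j\in A_k\setminus A_{k-1}$, and write $A=A_{k-1}$, $d=1/K_A$ and $\eta=1/s_j$. Define $x,y\ge0$ by
\[
\|(\sE_A-\sE_{A_0})Y_j\|^2=(d_0-d)x^2,\qquad\|Y_j-\sE_AY_j\|^2=(d+\eta)y^2,
\]
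with $x=0$ if $k=1$. These two quantities sum to at most $a_j^2$. Given $X_{A_0}$, the block $X_j$ is a constant plus $G_1+G_2$, where $G_1=(\sE_A-\sE_{A_0})X_0$ has variance $d_0-d$, and $G_2=X_j-\sE_AX_0$ has variance $d+\eta$ and is independent of $X_A$. Applying (\ref{maxcorr}) conditionally to each coordinate of $Y_j$ and averaging gives $x\le y$.

The terms of $\Psi$ with index below $k$ have total norm at most $\sqrt{d_0-d}$, so they contribute at most $(d_0-d)x$. Those with index above $k$ contribute nothing. If $k\le m$, term $k$ contributes
\[
\frac{\langle(\sE_{A\cup\{j\}}-\sE_A)Y,\;Y_j-\sE_AY_j\rangle}{\theta_k}
\le\sqrt{\frac1{K_A}-\frac1{K_{A\cup\{j\}}}}\;\sqrt{d+\eta}\;y=d\,y,
\]
where we tried $A\cup\{j\}$ in (\ref{greedy}). Using $x\le y$ and then Jensen's inequality,
\[
\frac{\langle\Psi,Y_j\rangle}{d_0}\le\frac{(d_0-d)x+d\,y}{d_0}\le\frac{(d_0-d)x+(d+\eta)y}{d_0+\eta}\le\frac{a_j}{\sqrt{d_0+\eta}}=b_j(K_{S^c}).
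\]
Summing over $j\in S$ and comparing with (\ref{lower}) proves (\ref{C2}).
\end{proof}

\begin{theorem}\label{th:conv}
Every achievable pair $({\bf P},D)$ is admissible.
\end{theorem}

\begin{proof}
Apply Lemmas~\ref{le:one} and~\ref{le:chain} to a sequence of codes with $\varepsilon\to0$. The resulting vectors $v$ are bounded, by (\ref{cuts}) with $A=\emptyset$. Any limit point satisfies (\ref{C1}) and (\ref{C2}).
\end{proof}

\subsection{Relationship With the Cooperative Bound}

The vector $v$ can be eliminated. For $t\in[0,1]^L$ and $t_j>0$, define
\begin{equation}\label{kappa}
\kappa_j(t)=1+\sum_is_i\Big(1-\frac{t_i}{t_j}\Big)^+\ \le\ 1+\sum_{i\ne j}s_i(1-t_i),
\end{equation}
and put $\kappa_j(t)=1$ if $t_j=0$.

\begin{corollary}\label{co:closed}
If $({\bf P},D)$ is admissible with vector $v$, then for every $t\in[0,1]^L$,
\begin{gather}
\sum_jt_jv_j\le\sum_jt_jb_j(\kappa_j(t)),\label{layer}\\
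K-1\le\sum_js_j(1-t_j)^2+\Big(\sum_jt_jb_j(\kappa_j(t))\Big)^2.\label{closed}
\end{gather}
\end{corollary}

\begin{proof}
Integrating (\ref{C2}) over the sets $S=\{j:t_j>u\}$, $0<u<1$, gives
\[
\sum_jt_jv_j\le\sum_j\int_0^{t_j}b_j\big(K_{\{i:\,t_i\le u\}}\big)\,du .
\]
The average of $K_{\{i:\,t_i\le u\}}$ over $[0,t_j]$ is $\kappa_j(t)$, so concavity of $b_j$ gives (\ref{layer}). Call its right side $\Theta$. By Cauchy--Schwarz,
\[
v(\cL)\le\sum_j(1-t_j)v_j+\Theta\le\Big(\sum_js_j(1-t_j)^2+\Theta^2\Big)^{1/2}\Big(\sum_jv_j^2/s_j+1\Big)^{1/2}.
\]
Together with (\ref{C1}), this is (\ref{closed}).
\end{proof}

Let $C=\sum_jb_j(1)$. The argument of \cite{Gastpar} compares the rate-distortion function of cooperating sensors with the largest received power allowed by (\ref{maxcorr}). For a general network it gives
\[
\frac{(K-1)K_\cL}{K_\cL-K}\le C^2+\sum_j\frac{b_j(1)^2}{s_j}.
\]
Optimizing (\ref{closed}) over constant vectors $t$ alone gives the same inequality with right side $C^2+C^2/s(\cL)$. By Cauchy--Schwarz this is strictly smaller unless the network is \emph{matched}, meaning that $b_j(1)$ is proportional to $s_j$. In the matched case uncoded transmission attains the bound, which recovers the known optimality result.

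\section{Uncoded Transmission Compared With Optimal Coding}\label{uncoded}

We choose $t$ in (\ref{closed}) from the optimality conditions for uncoded power control.

\begin{lemma}\label{le:kkt}
Let $\bar c\ge0$ be a nonzero vector, and let $\Gamma_0=\max_{0\le c\le\bar c}\Gamma(c)$. There is a $t\in[0,1]^L$ for which $\gamma_j=s_j(1-t_j)$ and $\mu=\sum_jt_j\bar c_j$ satisfy
\[
\gamma(\cL)=\Gamma_0,\qquad\mu\,t_j\bar c_j=t_j\gamma_j\quad(j\in\cL).
\]
\end{lemma}

\begin{proof}
Let $c$ be a maximizer. Put $\nu=1+\sum_jc_j^2/s_j$, $\mu'=c(\cL)/\nu>0$ and $t_j=1-\mu'c_j/s_j\le1$. Then $\partial\Gamma/\partial c_j=2\mu't_j$. If $t_j<0$, then $c_j>0$ and decreasing $c_j$ would increase $\Gamma$. So $t_j\ge0$. Likewise $c_j=\bar c_j$ whenever $t_j>0$. Therefore $\mu=\sum_jt_jc_j=c(\cL)-\mu'(\nu-1)=\mu'$. Both claims now follow from $\gamma_j=\mu c_j$.
\end{proof}

\subsection{Comparison under a Distortion Constraint}

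\begin{theorem}\label{th:power}
If $({\bf P},D)$ is admissible, and in particular if it is achievable, then uncoded transmission attains distortion $D$ with powers at most
\[
P_j\,\frac{\sigma_S^2+\sigma_{N_j}^2}{D+\sigma_{N_j}^2},\qquad j\in\cL .
\]
Consequently, for every feasible $D$,
\[
1\le\frac{P_U(D)}{P^*(D)}\le\max_j\frac{\sigma_S^2+\sigma_{N_j}^2}{D+\sigma_{N_j}^2}<\frac{\sigma_S^2}{D}.
\]
\end{theorem}

\begin{proof}
The enlarged powers allow the coefficients $0\le c_j\le\bar c_j=b_j(K)$. Apply Lemma~\ref{le:kkt}, and suppose that $\Gamma_0<K-1$. By (\ref{kappa}), $\kappa_j(t)\le1+\Gamma_0<K$. Since $\mu^2=\sum_jt_j\gamma_j$, inequality (\ref{closed}) gives
\[
K-1\le\sum_j\gamma_j(1-t_j)+\mu^2=\Gamma_0 ,
\]
a contradiction.
\end{proof}

\subsection{Comparison under Power Constraints}

\begin{theorem}\label{th:square}
Fix power constraints $P_j$, not all zero. Let $K^*$ and $K_U$ be the largest values of $\sigma_S^2/D$ achievable by arbitrary codes and by uncoded transmission, respectively. Then
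\[
K_U\le K^*\le\Big(\frac{1+K_U}{2}\Big)^2 .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{le:kkt} with $\bar c_j=b_j(1)$, so that $\Gamma_0=K_U-1$. Put $e_j=s_jt_j=s_j-\gamma_j$. By Brouwer's fixed point theorem there is a $\xi\in\prod_j[0,\gamma_j]$ with
\[
\xi_j=\frac{\gamma_jk_j}{k_j+e_j},\qquad\text{where }k_j=1+\sum_{i\ne j}\xi_i .
\]
We use (\ref{closed}) at the point
\[
t'_j=1-\frac{\xi_j}{s_j}=t_j\,\frac{k_j+s_j}{k_j+e_j}\in[0,1].
\]
By (\ref{kappa}), $\kappa_j(t')\le k_j$. Also $b_j(k_j)^2=\bar c_j^{\,2}\,k_j(1+s_j)/(k_j+s_j)$. Apply Cauchy--Schwarz with the weights $t_j\bar c_j$, which sum to $\mu$ and satisfy $\mu t_j\bar c_j=e_j\gamma_j/s_j$. This gives
\[
K^*-1\le\sum_j\left[\frac{\xi_j^2}{s_j}+\frac{e_j\gamma_jk_j(k_j+s_j)(1+s_j)}{s_j(k_j+e_j)^2}\right].
\]
Drop the index $j$. From $\gamma k+e(k+s)=s(k+e)$ and $\xi e=k(\gamma-\xi)$, the bracket equals
\[
\xi\Big(1+\frac{e(k+s)}{k+e}\Big)=\xi(1+e+\gamma-\xi)=\xi+(\gamma-\xi)(k+\xi).
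\]
Now $k_j+\xi_j=1+\xi(\cL)$ for every $j$. Summing over $j$,
\[
K^*\le\big(1+\xi(\cL)\big)\big(1+\Gamma_0-\xi(\cL)\big)\le(1+\Gamma_0/2)^2 .\qedhere
\]
\end{proof}

\subsection{Tightness of the Two Comparisons}

Separate coding already approaches both bounds. We use its achievable region \cite[Section~3.2]{WKIR}, which combines the CEO rate region \cite{Oohama} with the MAC capacity region. For $r_j\ge0$, let $\hat K_A=1+\sum_{j\in A}s_j(1-e^{-2r_j})$. Then $({\bf P},D)$ is achievable if $\hat K_\cL\ge K$ and
\begin{equation}\label{sscc}
e^{2r(S)}\,\hat K_\cL/\hat K_{S^c}\le1+\sum_{j\in S}a_j^2\qquad\text{for all }S\subseteq\cL .
\end{equation}

\begin{theorem}\label{th:sharp}
(a) Fix $0<D<\sigma_S^2$ and $\sigma_N^2>0$. Consider all networks, of any size, in which $D$ is feasible and every $\sigma_{N_j}^2\ge\sigma_N^2$. Over these networks,
\[
\sup\frac{P_U(D)}{P^*(D)}=\frac{\sigma_S^2+\sigma_N^2}{D+\sigma_N^2}.
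\]
Without the restriction on the noise variances the supremum is $\sigma_S^2/D$, already for $L=2$.

(b) For every $x>0$ there is a sequence of two-sensor networks and power constraints with $K_U\to1+2x$ and $K^*\to(1+x)^2$.
\end{theorem}

\begin{proof}
Call sensors $1,\dots,L-1$ helpers. Let their $s_j$ sum to $x$, let $s_L=s$, and suppose that $z=K-1-x$ lies in $(0,s)$. For fixed $r$, every inequality (\ref{sscc}) in which $S$ contains a helper holds once the helpers' $a_j$ are large. As the helpers' $r_j$ grow, the equation $\hat K_\cL=K$ gives $e^{2r_L}\to s/(s-z)$. The remaining inequality, for $S=\{L\}$, then shows that $K$ is achievable with sufficiently large helper amplitudes whenever
\begin{equation}\label{wz}
a_L^2>\frac{1/(1+x)+1/s}{1/z-1/s}.
\end{equation}
This is the Wyner--Ziv gain \cite{WZ}, with the helpers as side information.

(a) Take $s=\sigma_S^2/\sigma_N^2$ and $g_L=1$, and use enough helpers that each has $s_j\le s$. Let the helpers' gains tend to infinity, so that their power cost vanishes. Then $\limsup P^*$ is at most the right side of (\ref{wz}). On the other hand, Cauchy--Schwarz gives
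\begin{equation}\label{uncbound}
\Gamma(c)\le x+\frac{c_L^2}{1+c_L^2/s},\qquad\text{so that}\qquad P_U\ge\frac{1+1/s}{1/z-1/s}.
\end{equation}
The limiting ratio is thus at least $(1+1/s)/(1/(1+x)+1/s)$. Letting $x\uparrow K-1$ matches Theorem~\ref{th:power}. One helper suffices when $s\ge K-1$, and $s\to\infty$ gives the last claim.

(b) Take one helper and $a_2^2=x$. By (\ref{uncbound}), $K_U\le1+2x$. For any $z\in(0,x(1+x))$, inequality (\ref{wz}) holds when $s$ is large. So $\liminf K^*\ge(1+x)^2$ along a suitable sequence. Theorem~\ref{th:square} then forces both limits.
\end{proof}

\section{Hybrid Coding and the Minimum Total Transmission Power}\label{hybrid}

When $D$ and some $\sigma_{N_j}^2$ are both small, the factor in Theorem~\ref{th:power} is large. Theorem~\ref{th:conv} nevertheless stays within a factor of the truth that depends only on $L$.

\begin{theorem}\label{th:ach}
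There is an absolute constant $C_0$ such that $(C_0L^8{\bf P},D)$ is achievable whenever $({\bf P},D)$ is admissible.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:ach}, which gives $C_0=4\cdot10^{10}$.
\end{proof}

In the scheme, each sensor sends a codeword that describes a coarse quantization of its measurement. Sensors with enough power superimpose their quantization residuals, rounded to a common integer grid. The channel adds the residuals, and the grid keeps this sum from masking the weak codewords. The use of lattices to let the channel compute comes from \cite{NG,KZ}, and coarse quantization followed by a lattice code for the residuals appears in \cite{Wagner}. Quantizing more coarsely as $L$ grows is the device behind the logarithmic gap for diamond relay networks in \cite{CO}.

\begin{proposition}\label{pr:gap}
For every $L$ there is a network with an admissible pair $({\bf P},D)$ such that, if $\beta\ge1$ and $(\beta{\bf P},D)$ is achievable, then $18\beta\,(1+2\log(15\beta))\ge L$. Hence the factor in Theorem~\ref{th:ach} cannot be $o(L/\log L)$.
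\end{proposition}

\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

We now return to total power minimization. Let $P_{LoB}(D)$ be the minimum of $\sum_j\sigma_W^2a_j^2/g_j$ over $a\ge0$ and $v$, subject to (\ref{C1}) and (\ref{C2}). This is a convex program, since (\ref{C2}) is linear in $(a,v)$ and (\ref{C1}) is a second-order cone constraint. For $x>0$, let $\Pi(x)$ be the unique solution $P>0$ of
\[
\frac1D=\frac1{\sigma_S^2}+\sum_j\left[\sigma_{N_j}^2+\frac{\sigma_W^2\,(x+\sigma_{N_j}^2)}{g_jP}\right]^{-1}.
\]

\begin{corollary}
For every network and every feasible $D$,
\[
\Pi(D)\le P_{LoB}(D)\le P^*(D)\le\min\big\{\Pi(\sigma_S^2),\ C_0L^8P_{LoB}(D)\big\}.
\]
\end{corollary}

\begin{proof}
Put $w_j=(x+1/s_j)/g_j$. If $\sum_jw_jc_j^2=P$, then
\[
\Gamma(c)=\frac{c(\cL)^2}{\sum_jc_j^2(1/s_j+w_j/P)}\le\sum_j\frac1{1/s_j+w_j/P},
\]
with equality for a suitable $c\ge0$. So $\Pi(x)$ is the least value of $\sum_jw_jc_j^2$ subject to $\Gamma(c)\ge K-1$. In particular $P_U=\Pi(\sigma_S^2)$, as in \cite{XCLG}. For an admissible pair, Theorem~\ref{th:power} provides such a $c$ with $c_j^2(D+1/s_j)/g_j\le P_j$. This proves the first inequality. The others follow from Theorems~\ref{th:conv} and~\ref{th:ach}.
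\end{proof}

\section{Numerical Values and an Example}\label{numerical}

The table evaluates Theorem~\ref{th:sharp}(a) at the three distortion levels simulated in \cite{WKIR}, with $\sigma_S^2=1$. Each entry is the supremum of the saving in total power over uncoded transmission, taken over all codes, gains and network sizes.
\begin{center}
\begin{tabular}{l|ccc}
 & $D=0.5$ & $D=0.1$ & $D=0.01$\\ \hline
all $\sigma_{N_j}^2\ge1$ & 1.2 dB & 2.6 dB & 3.0 dB\\
all $\sigma_{N_j}^2\ge0.1$ & 2.6 dB & 7.4 dB & 10.0 dB\\
no restriction & 3.0 dB & 10.0 dB & 20.0 dB
\end{tabular}
\end{center}

Choosing the best of the three schemes in \cite{WKIR} does not give a bounded gap. Let $\sigma_S=\sigma_W=1$, $L=2$, $s_1=s_2=s>1$, $g_1=s$, $g_2=1$ and $K=2s$.
\begin{itemize}
\item The powers $(8s,2s)$ are admissible with $v=(s,s)$, because $b_1(1)\ge2s$ and $b_2(1+s)\ge s$. So $P^*=O(s)$ by Theorem~\ref{th:ach}.
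\item Uncoded transmission needs $P_U\ge s^2-1$, by (\ref{uncbound}).
\item The JSCC and SSCC conditions of \cite{WKIR} both require $\hat K_\cL\ge2s$ and $e^{2r_1+2r_2}\hat K_\cL\le1+(a_1+a_2)^2$. The first gives $e^{-2r_1}+e^{-2r_2}\le1/s$, hence $e^{2r_1+2r_2}\ge4s^2$. Since $(a_1+a_2)^2\le(s+1)(P_1+P_2)$, both schemes need total power at least $(8s^3-1)/(s+1)$.
\end{itemize}
All three therefore need power of order at least $s^2$, where order $s$ suffices.

\appendix
\section{Proof of Theorem~\ref{th:ach}}\label{app:ach}

If $K<2$, Theorem~\ref{th:power} gives the factor $2$. So let $K\ge2$, and let $v$ satisfy (\ref{C1}) and (\ref{C2}). Put
\[
V=v(\cL),\qquad\Lambda=\frac{V^2}{K-1}\ge1+\sum_j\frac{v_j^2}{s_j},\qquad\epsilon_j^2=\frac1{s_j}+\frac1K .
\]

\begin{lemma}\label{le:prep}
(a) There is a $c\ge0$ with $\Gamma(c)\ge K-1$, $c_j\epsilon_j\le2a_j$ for all $j$, and $\sum_jc_j^2\epsilon_j^2\le4\Lambda$.

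(b) If $s(A)\le(K-1)/4$, then $\sum_{j\notin A}a_j^2\ge\Lambda K/(8LK_A)\ge1/(8L)$.
\end{lemma}

\begin{proof}
(a) Since $V\le\sum_jb_j(1)$, there is a $\lambda>0$ for which the numbers $w_j=\min\{b_j(2K),\lambda s_j\}$ sum to $V$. If $V/\lambda>2(K-1)$, then $\sum_jw_j^2/s_j\le\lambda V\le\Lambda/2$. Otherwise put $t_j=1-w_j/(\lambda s_j)$. Then $\kappa_j(t)\le1+V/\lambda\le2K$, and $w_j=b_j(2K)$ whenever $t_j>0$. So (\ref{layer}) gives
\[
\sum_j\frac{v_j^2-w_j^2}{s_j}\ge2\sum_j\frac{w_j}{s_j}(v_j-w_j)=2\lambda\sum_jt_j(w_j-v_j)\ge0 .
\]
In both cases $\sum_jw_j^2/s_j\le\Lambda-\frac12$. Take $c=\sqrt2\,w$. Then $\Gamma(c)\ge V^2/\Lambda=K-1$, and $c_j\le\sqrt2\,b_j(2K)\le2a_j/\epsilon_j$. Finally $\sum_jc_j^2\epsilon_j^2\le2\Lambda+2V^2/K\le4\Lambda$.

(b) By Cauchy--Schwarz, $v(A)\le\sqrt{s(A)\Lambda}\le V/2$. Hence $V/2\le v(A^c)\le\sqrt{K_A}\,a(A^c)$ by (\ref{C2}). Now use $a(A^c)^2\le L\sum_{j\notin A}a_j^2$, $V^2\ge\Lambda K/2$ and $K_A\le K$.
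\end{proof}

Fix the parameters
\begin{gather*}
\alpha=\frac1{136L^3},\qquad q=600L,\qquad M=10^5q^2L^6,\qquad\delta_j=L\epsilon_j,\\
p_j=\min\{1,a_j^2/\alpha\},\qquad F=\{j:p_j=1\}.
\end{gather*}
Since $\sum_{j\notin F}a_j^2\le L\alpha\le1/(16L)$, Lemma~\ref{le:prep}(b) gives
\begin{equation}\label{loud}
\sum_{j\in F\setminus A}a_j^2\ge\frac{\Lambda K}{16LK_A}\qquad\text{if }A\subseteq F\text{ and }s(A)\le\frac{K-1}4 .
\end{equation}
In particular $s(F)>(K-1)/4$. Sensors with $a_j=0$ have $c_j=0$. They stay silent and are omitted below.

\medskip\noindent{\bf Encoding.}
We describe one time instant, with all randomness i.i.d.\ over time. Let $U_j$ be uniform on $[0,1)$ and let $B_j$ be Bernoulli with mean $p_j$. These variables are independent and known to the fusion center, and $\Omega$ denotes all of them. Sensor $j$ forms the dithered quantization \cite{ZF}
\[
\ell_j=\lfloor X_j/\delta_j+U_j\rfloor,\qquad\tilde X_j=\delta_j(\ell_j-U_j+\tfrac12),\qquad R_j=X_j-\tilde X_j,\qquad Q_j=B_j\ell_j .
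\]
The $R_j$ are uniform on $[-\delta_j/2,\delta_j/2)$, and are independent of each other and of $(X_0,X_\cL)$.

For $j\in F$, let $J_j$ be an unbiased random rounding of $\sqrt L\,c_jR_j$ to a neighboring integer. For $j\notin F$, let $J_j=0$. The $J_j$ are independent and centered, with $EJ_j^2\le L^3c_j^2\epsilon_j^2/12+1/4$. Writing $J=\sum_jJ_j$, we get
\[
EJ_j^2\le35L^3a_j^2,\qquad EJ^2\le L^3\Lambda .
\]
Assign to each possible block $Q_j^n$ an independent codeword with i.i.d.\ $\mathcal N(0,Ma_j^2)$ entries. Sensor $j$ sends $Y_j=G_j+qJ_j$, where $G_j$ is the current entry of its codeword. Then $EY_j^2\le4\cdot10^{10}L^8a_j^2$.

\medskip\noindent{\bf Estimation.}
For $A\subseteq F$, let $m_A$ be the MSE of the best linear estimate of $X_0$ from $(\tilde X_j)_{j\in A}$. The noise in $\tilde X_j$ has variance $1/s_j+\delta_j^2/12\le4L^2/\min\{s_j,K\}$. Hence
\begin{equation}\label{coarse}
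m_A\le4L^2/\min\{K_A,K\}.
\end{equation}
Let $\tilde X_0$ be this estimate for $A=F$. Since $K_F\ge K/4$, we have $m_F\le16L^2/K$. For $j\notin F$ it follows that
\begin{equation}\label{side}
E(X_j-\tilde X_0)^2\le16\delta_j^2,\qquad E(\tilde X_j-\tilde X_0)^2\le17\delta_j^2 .
\end{equation}
Once the fusion center has decoded every $Q_j^n$, it subtracts the codewords and computes
\[
\hat T=\frac{qJ+W}{q\sqrt L}+\sum_jc_j\Big[\tilde X_0+\frac{B_j}{p_j}(\tilde X_j-\tilde X_0)\Big].
\]
The error $\hat T-\sum_jc_jX_j$ equals
\[
\frac W{q\sqrt L}+\sum_{j\in F}\Big(\frac{J_j}{\sqrt L}-c_jR_j\Big)+\sum_{j\notin F}c_j\Big[\Big(\frac{B_j}{p_j}-1\Big)(\tilde X_j-\tilde X_0)-R_j\Big].
\]
Given $X_0$, $X_\cL$ and $(U_j)_{j\in F}$, the summands are independent and centered. The first has variance at most $1/4$. Each summand with $j\in F$ has variance at most $1/(4L)$. Each with $j\notin F$ has variance at most $17c_j^2\delta_j^2/p_j\le68L^2\alpha=1/(2L)$. The total is at most $1$, so a multiple of $\hat T$ has MSE at most $1/(1+\Gamma(c))\le1/K$.

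Finally, project the block estimate on the ball of radius $2\sqrt n$. Decoding errors of vanishing probability then add only $o(1)$ to the MSE.

\medskip\noindent{\bf Decoding.}
Let $\Phi(P)=I(G;\sqrt P\,G+qJ+W)$, where $G$ is an independent standard Gaussian. The blocks $Q_j^n$ can be decoded with vanishing error probability if, for every nonempty $S$,
\begin{equation}\label{decode}
H_S:=H(Q_S|Q_{S^c},\Omega)<\Phi(P_S),\qquad\text{where }P_S=M\sum_{j\in S}a_j^2 .
\end{equation}
This is the random coding argument of \cite{CES} with independent inputs. The transmitted codewords are independent of the i.i.d.\ noise $qJ+W$. At most $e^{n(H_S+\varepsilon)}$ conditionally typical tuples differ from the true one exactly on $S$. The codewords of each such tuple reach information density $n(\Phi(P_S)-\varepsilon)$ with probability at most $e^{-n(\Phi(P_S)-\varepsilon)}$. It remains to verify (\ref{decode}).

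We first bound the entropies. Suppose that $(X_j,O)$ is independent of $(U_j,B_j)$ and that $E(X_j-O)^2\le\sigma^2$. The pair $(\ell_j,U_j)$ and the value $\tilde X_j$ determine each other, so
\[
H(\ell_j|O,U_j)=I(X_j;\tilde X_j|O)\le h(\tilde X_j-O)-\log\delta_j .
\]
Bound this entropy by the cross-entropy with the density $(\delta_j+2\sigma)^{-1}\exp(-(|u|-\delta_j/2)^+/\sigma)$. For fixed $u$ we have $E(|u-R_j|-\delta_j/2)^+\le u^2/(2\delta_j)$. Therefore
\begin{equation}\label{ent}
H(Q_j|O,U_j,B_j)\le p_j\Big[\log\Big(1+\frac{2\sigma}{\delta_j}\Big)+\frac\sigma{2\delta_j}\Big]\le\frac{3p_j\sigma}{\delta_j}.
\end{equation}
If $S\cap F=\emptyset$, take $O=\tilde X_0$. By (\ref{side}) and $M\alpha>12q^2$,
\begin{equation}\label{H1}
H_S\le12\sum_{j\in S}p_j=\frac{12P_S}{M\alpha}<\frac{P_S}{q^2}.
\end{equation}
For general $S$, let $O$ be $X_0$ plus independent Gaussian noise of variance $1/K$. Then (\ref{ent}) is at most $3/L$. With $A=F\setminus S$, this gives $H_S\le3+I(X_0;O|Q_{S^c},\Omega)\le3+\frac12\log(1+Km_A)$. By (\ref{coarse}),
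\begin{equation}\label{H2}
e^{2H_S}\le5e^6L^2K/\min\{K_A,K\}.
\end{equation}

We next bound $\Phi$. We have $\Phi(0)=0$, and $\Phi$ is increasing and concave, by de Bruijn's identity and because independent noise reduces Fisher information \cite{CT}. Linear estimation of $G$ gives
\begin{equation}\label{F1}
e^{2\Phi(P)}\ge\frac{P}{1+q^2EJ^2}\ge\frac{P}{2q^2L^3\Lambda}.
\end{equation}
Reducing the output modulo $q$ removes $J$. The density of $(qG+W)\bmod q$ is at most $1/q+1/(\sqrt{2\pi}\,q)<1.4/q$, and its entropy given $G$ is at most $h(W)$. Hence
\begin{equation}\label{F2}
e^{2\Phi(q^2)}\ge\frac{q^2}{1.96\cdot2\pi e}>20e^6L^2 .
\end{equation}

Three cases now prove (\ref{decode}).
\begin{enumerate}
\item If $P_S<q^2$, then $S\cap F=\emptyset$ because $M\alpha>q^2$. Concavity, (\ref{F2}) and (\ref{H1}) give $\Phi(P_S)\ge P_S/q^2>H_S$.
\item If $P_S\ge q^2$ and $s(A)>(K-1)/4$, then $K_A\ge K/4$. So (\ref{H2}) and (\ref{F2}) give $H_S<\Phi(q^2)\le\Phi(P_S)$.
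\item If $s(A)\le(K-1)/4$, then (\ref{loud}), (\ref{F1}) and (\ref{H2}) give
\[
e^{2\Phi(P_S)}\ge\frac{MK}{32q^2L^4K_A}>\frac{5e^6L^2K}{K_A}\ge e^{2H_S}.
\]
\end{enumerate}
This completes the proof. \qed

\section{Proof of Proposition~\ref{pr:gap}}\label{app:gap}

Let $\rho=5L$, $s_j=\rho^j$, $a_j^2=\rho^{L+1-j}$ and $K=\rho^L/3$. Take $v_L=\sqrt{\rho^L/2}$ and all other $v_j=0$. Then $\Gamma(v)=K$, so (\ref{C1}) holds. If $L\in S$, let $j$ be the least index with $\{j,\dots,L\}\subseteq S$. Then $K_{S^c}\ge\rho^{j-1}$ and $b_j(K_{S^c})\ge v_L$. So the pair is admissible.

Consider a code with $\|Y_j\|^2\le\beta a_j^2$ and MSE at most $1/K$. The estimates below are continuous in these constraints, so the slack $\varepsilon$ may be ignored. Put $Z_j=Y_1+\dots+Y_j+W$ and
\[
nr_j=I(X_j;Z|X_0,X_{j+1},\dots,X_L)=I(N_j;X_0,Z_j).
\]
We have $I(X_0;Z)\ge\frac n2\log K$. By the chain rule and $a(\cL)^2\le4\rho^L$,
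\[
I(X_0;Z)+n\sum_jr_j=I(X_\cL;Z)\le\tfrac n2\log(1+4\beta\rho^L).
\]
Hence $2\sum_jr_j\le\log(15\beta)$.

The score of the conditional law of $X_0$ given $Z_j$ is $-X_0+E[\sum_{i\le j}s_iN_i|X_0,Z_j]$, and its two terms are orthogonal. Stam's inequality \cite{Stam} states that a density on $\mathbb R^n$ with Fisher information $\mathcal J$ has entropy at least $\frac n2\log(2\pi en/\mathcal J)$. The rate-distortion bound gives $\|E[N_j|X_0,Z_j]\|^2\le2r_j/s_j$. With Jensen's inequality, these facts yield
\[
e^{2I(X_0;Z_j)/n}\le1+\Big\|E\Big[\sum_{i\le j}s_iN_i\Big|X_0,Z_j\Big]\Big\|^2\le1+2\sum_{i<j}s_i+4s_jr_j\le\rho^j\Big(\frac5\rho+4r_j\Big).
\]
Let $Z_j'$ be $Z_j$ with $W$ replaced by an independent copy. Then
\[
I(X_0;Z)\le I(X_0;Z'_j)+h(Z-Z_j')-h(W)\le I(X_0;Z_j)+\tfrac n2\log(2+4\beta\rho^{L-j}).
\]
Therefore $1/3\le6\beta(5/\rho+4r_j)$ for every $j$. Summing over $j$ gives $L\le18\beta(1+2\log(15\beta))$. \qed

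\end{document}
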